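# Gradient Descent Beyond the Infinite-Width Limit: Deep Chaotic Networks Train on a Gaussian Landscape

Claude

*Autonomous unpublished manuscript*

## Abstract

When the depth $L$ of a fully-connected network is comparable to its width $M$, the Neural Tangent Kernel (NTK) is random and can move in the first step of training. What training does afterwards has remained unknown. We answer this question for tanh and other smooth bounded activations in the *chaotic* phase, with all layers trained. As $L/M\to\lambda\in(0,\infty)$, gradient descent converges in law to gradient descent on an explicit stationary Gaussian landscape. The covariance of the landscape comes from a branching process, and its metric comes from the spectrum of a matrix diffusion. In this limit the kernel and the last hidden features change by order one, yet the kernel stays diagonal and predictions on unseen inputs do not move. The NTK stays constant if and only if $L/M\to0$. For large $\lambda$, training meets plateaus whose length is exponential in $\lambda$. We also show that a deep ReLU network in the *ordered* phase cannot fit two different labels with a constant NTK.

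## 1 Introduction

The outputs of a Deep Neural Network (DNN) $f$ with parameters $\mathbf w$, trained by gradient flow on a loss $\mathcal L$, satisfy

$$\dot f(x)=-\sum_a\Theta(x,x_a)\frac{\partial\mathcal L}{\partial f(x_a)},\qquad \Theta(x,\tilde x):=\langle\nabla_{\mathbf w}f(x),\nabla_{\mathbf w}f(\tilde x)\rangle .$$

Jacot et al. (2018) showed that the kernel $\Theta$, the NTK, becomes deterministic and constant in time when the width grows at fixed depth. The equation then closes and training reduces to a kernel method. Once the kernel moves, the equation no longer determines the dynamics. Two factors decide whether this happens.

**Network's depth.** Hanin & Nica (2020) showed that the fluctuations and the first update of the ReLU NTK are governed by the ratio $L/M$. Later work on this regime includes expansions in small $L/M$ (Roberts et al., 2022), diffusion limits at initialization (Li et al., 2022; 2026) and Bayesian inference in linear networks (Hanin & Zlokapa, 2023). For linear networks, width of order $L$ is also the threshold for efficient training from a Gaussian initialization (Du & Hu, 2019; Hu et al., 2020). For smooth nonlinear activations, the convergence theorem of Du et al. (2019) asks for width exponential in depth. Joint limits of training are available for residual networks with scaled branches (Chaintron et al., 2026). We know of no limit theorem for training a fully-connected network with a fixed nonlinearity at a positive depth-to-width ratio.

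**Initialization hyperparameters.** The variances of the weights and biases place a network in the ordered phase, in the chaotic phase or at the edge of chaos (Poole et al., 2016; Schoenholz et al., 2017). In the chaotic phase the infinite-width NTK becomes diagonal at large depth (Xiao et al., 2020). Seleznova & Kutyniok (2022) computed two moments of the ReLU NTK in all three phases for $L/M\to\lambda$ and analyzed one step of Gradient Descent (GD). They concluded that the kernel of a deep network may stay constant only in the ordered phase, and they left open the dynamics outside the NTK regime.

Matveev et al. (2026) studied this question numerically for tanh networks, with the learning rate set by the largest eigenvalue of the initial NTK. In their chaotic fully-connected networks, the change of the kernel appears to be a function of $L/M$ and the test accuracy falls to chance level. Their kernels also move in the ordered phase. Our results give rigorous counterparts of these observations.

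### 1.1 Contributions

In Section 3 we study the **landscape around initialization** in the chaotic phase.

- On the scale explored by GD, the network converges, as a function of its parameters, to an explicit **Gaussian landscape** (Theorem 3.1).
- We obtain the limiting law of the whole **NTK matrix** at initialization (Theorem 3.2).

In Section 4 we study **training**.

- Our main result is the joint limit of the outputs, the NTK and the feature displacements **along the training trajectory**, for every $\lambda>0$ (Theorem 4.1).
- The NTK regime holds **if and only if $\lambda=0$** (Theorem 4.2).
- For large $\lambda$, training can be **exponentially slower** than the empirical NTK predicts (Theorem 4.3).
- In the ReLU setting of Seleznova & Kutyniok (2022), the NTK **must change in the ordered phase** if the network is to separate two inputs (Theorem 4.4).

## 2 Preliminaries

The networks have $L$ layers, input dimension $n_0$, hidden widths $n_1=\dots=n_{L-1}=M$ and one output:

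$$\mathbf x^0=x,\qquad \mathbf h^\ell=\mathbf W^\ell\mathbf x^{\ell-1}+\mathbf b^\ell,\qquad \mathbf x^\ell=\phi(\mathbf h^\ell),\qquad f(x)=\mathbf h^L\in\mathbb R .$$

Unless stated otherwise, limits are taken as

$$M,L\to\infty,\qquad L/M\to\lambda\in[0,\infty),\qquad n_0/M\to\alpha_0\in[0,\infty).$$

### 2.1 Initialization and parametrization

We use the standard parametrization and train all weights and biases. The initial parameter vector $\mathbf w_0$ has independent entries $\mathbf W^\ell_{ij}\sim\mathcal N(0,\sigma_w^2/n_{\ell-1})$ and $\mathbf b_i^\ell\sim\mathcal N(0,\sigma_b^2)$.

### 2.2 Information propagation in DNNs

For $Z\sim\mathcal N(0,1)$, put

$$\mathcal V(q):=\sigma_b^2+\sigma_w^2\,\mathbb E\,\phi(\sqrt qZ)^2,\qquad \chi(q):=\sigma_w^2\,\mathbb E\,\phi'(\sqrt qZ)^2 .$$

The following assumption is in force everywhere except in Theorem 4.4.

**Assumption 2.1 (Chaotic phase).** The function $\phi$ is smooth, and it and each of its derivatives are bounded. There is $q^*>0$ with

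$$\mathcal V(q^*)=q^*,\qquad \rho:=\mathcal V'(q^*)\in(-1,1),\qquad \chi:=\chi(q^*)>1,\qquad \chi'(q^*)\le0 .$$

The number $N$ of inputs $x_1,\dots,x_N$ is fixed. The matrix $Q^1_{ab}:=\sigma_b^2+\sigma_w^2\langle x_a,x_b\rangle/n_0$ does not depend on $M$, and it satisfies $Q^1_{aa}=q^*$ and $|Q^1_{ab}|<q^*$ for $a\ne b$.

For tanh, erf and arctan the conditions on $\rho$ and $\chi'$ are automatic, because $0<h\phi'(h)/\phi(h)<1$ for $h\neq0$ and $\phi'$ decreases in $|h|$. Their whole chaotic phase is therefore covered.

Let $\mathcal R(c):=(\sigma_b^2+\sigma_w^2\,\mathbb E\,\phi(h)\phi(\tilde h))/q^*$, where $h,\tilde h$ are centered jointly Gaussian variables with variance $q^*$ and correlation $c$. By the Hermite expansion, $\mathcal R$ is a probability generating function with mean $\chi$ and finite moments of all orders. Liang & Tran-Bach (2022) used the associated Galton–Watson process $(Z_n)$ to describe deep infinite-width kernels.

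We need the following classical facts (Athreya & Ney, 1972). The extinction probability $c^*\in[0,1)$ satisfies $\mathcal R'(c^*)<1$, and $\mathcal R^{\circ n}(c)\to c^*$ for $|c|<1$. The limit $\mathcal W=\lim Z_n/\chi^n$ has mean one and all moments, and $\mathbb P(\mathcal W=0)=c^*$. Locally uniformly in $t\ge0$,

$$\mathcal R^{\circ n}(1-t\chi^{-n})\longrightarrow P(t):=\mathbb E\,e^{-t\mathcal W}.\tag{1}$$

### 2.3 Learning rate

To leading order in $L$, the infinite-width recursion gives $\Theta(x_a,x_a)$ the value

$$\bar\Theta:=M\mu\,\chi^{L-1}\Big(\alpha_0+\frac1{\chi-1}\Big),\qquad \mu:=\mathbb E\,\phi(\sqrt{q^*}Z)^2 .$$

The stability threshold of the linearized model is thus of order $1/\bar\Theta$, and we measure learning rates and time in this unit. Write $\mathbf w=\mathbf w_0+\bar\Theta^{-1/2}u$, and let $f_a(u)$ be the output on $x_a$. Then

$$\Theta(x_a,x_b)/\bar\Theta=\langle\nabla f_a(u),\nabla f_b(u)\rangle .$$

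The loss is $\mathcal L=\sum_a\mathcal L_a(f_a)$, with each $\mathcal L_a\ge0$ of class $C^2$. An input with $\mathcal L_a=0$ is a test point. Gradient flow, and GD with learning rate $\eta/\bar\Theta$, become

$$\dot u(t)=-\nabla\mathcal L(u(t)),\qquad u(t+1)=u(t)-\eta\nabla\mathcal L(u(t)),\qquad u(0)=0 .$$

We write $\mathbb B_R=\{|u|\le R\}$, and $\mathrm{eig}_i$ denotes the $i$-th largest eigenvalue.

## 3 The landscape around initialization

### 3.1 Infinite-depth-and-width limit

The limit has two independent ingredients.

**The field.** Let $\mathcal H$ be the space of square-summable sequences. Let $F_1,\dots,F_N$ be centered jointly Gaussian fields on $\mathcal H$ with

$$\mathbb E\,F_a(z)F_b(z')=\begin{cases}q^*P\big(|z-z'|^2/2q^*\big),&a=b,\\ q^*c^*,&a\ne b.\end{cases}\tag{2}$$

**The metric.** Let $U(t)=(U_{ij}(t))_{i,j\ge1}$ be the symmetric array of continuous local martingales with

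$$U(0)=I,\qquad d\langle U_{ij},U_{pr}\rangle=(U_{ip}U_{jr}+U_{ir}U_{jp})\,dt .$$

Its $k\times k$ corner $U^{(k)}$ is the covariance diffusion of a deep linear network (Li et al., 2022; 2026). Itô's formula gives, with a standard Brownian motion $B^{(k)}$,

$$\log\det U^{(k)}(t)=\sqrt{2k}\,B^{(k)}_t-\tfrac12k(k+1)t .\tag{3}$$

The coefficients are smooth and nondegenerate on positive definite matrices, and the trace is a positive local martingale. So the corners never leave this cone, are unique in law and are consistent in $k$.

The nonlinearity changes the speed of this diffusion and multiplies it by a scalar. To give the constants, expand

$$\mathcal V(q^*+e)=q^*+\rho e+\rho_2e^2+O(e^3),\qquad \log\frac{\chi(q^*+e)}{\chi}=\chi_1e+\chi_2e^2+O(e^3),$$

and set

$$c_1=\frac{\chi_1}{1-\rho},\qquad c_2=\frac{\chi_2+c_1\rho_2}{1-\rho^2},\qquad c_3=\frac{2\chi_1}{1-\rho^2/\chi}.\tag{4}$$

Let $(h_a)$ be centered Gaussian with variances $q^*$ and correlations $c^*$. With $\mathsf A_a=\sigma_w^2\phi(h_a)^2$ and $\mathsf B_a=\sigma_w^2\phi'(h_a)^2/\chi$, put

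$$\kappa=\mathbb E\,\mathsf B_a^2\ge1,\qquad \Gamma_{ab}=\mathrm{Cov}(\mathsf B_a+c_1\mathsf A_a,\ \mathsf B_b+c_1\mathsf A_b),$$

$$\beta=(c_2+\tfrac12c_1^2)\,\mathrm{Var}\,\mathsf A_a+c_1\mathrm{Cov}(\mathsf A_a,\mathsf B_a)+c_3\,\mathbb E[\mathsf A_a\mathsf B_a].$$

Take independent copies $U_1,\dots,U_N$ of $U$ and an independent $\zeta\sim\mathcal N(0,\lambda\Gamma)$. Define

$$V_a:=e^{\zeta_a+(\beta-\Gamma_{aa}/2)\lambda}\,U_a(\kappa\lambda),\qquad s_{a,i}:=\lim_{k\to\infty}\frac{\mathrm{eig}_i(V_a^{(k)})}{k},\qquad S_a:=\mathrm{diag}(s_{a,1},s_{a,2},\dots).\tag{5}$$

For $\lambda>0$ these limits exist and are positive and summable (Lemma A.2). The **landscape** of input $a$ is

$$\Phi_a(v):=F_a(S_a^{1/2}v),\qquad v\in\mathcal H .$$

It has a $C^2$ version whose derivatives are bounded on bounded sets (Lemma A.7).

**Theorem 3.1 (The landscape in the limit).** For every $R$, the norms $\|f_a\|_{C^2(\mathbb B_R)}$ are tight. Moreover:

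1. If $\lambda>0$, then for each $k$ there are random linear isometries $E$ from $(\mathbb R^k)^N$ into the parameter space such that
$$\big(f_a(E(v_1,\dots,v_N))\big)_{a\le N}\ \Longrightarrow\ \big(\Phi_a(v_a)\big)_{a\le N}$$
in $C^1$ on bounded sets. The other directions are negligible: with $\Pi=EE^\top$, for all $R,\delta>0$,
$$\lim_{k\to\infty}\limsup_{M\to\infty}\ \mathbb P\big(\|f_a-f_a\circ\Pi\|_{C^1(\mathbb B_R)}>\delta\big)=0 .$$
2. If $\lambda=0$, then $\sup_{\mathbb B_R}|\nabla f_a-\nabla f_a(0)|\to0$ and $\langle\nabla f_a(0),\nabla f_b(0)\rangle\to\delta_{ab}$ in probability.

### 3.2 Variability of the NTK

**Theorem 3.2 (The NTK at initialization).** The matrix $\Theta_0/\bar\Theta$ converges in law to $\mathrm{diag}(e^{X_1},\dots,e^{X_N})$, where $X$ is Gaussian with

$$\mathbb EX_a=(\beta-\kappa-\Gamma_{aa}/2)\lambda,\qquad \mathrm{Cov}(X_a,X_b)=(\Gamma_{ab}+2\kappa\delta_{ab})\lambda .$$

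**Remark 1.** A diagonal entry of the limit has dispersion $\mathbb E e^{2X_a}/(\mathbb E e^{X_a})^2=e^{(2\kappa+\Gamma_{aa})\lambda}$. ReLU is outside Assumption 2.1. Still, the formal choice $\mathsf B=2\cdot\mathbf 1_{h>0}$ and $c_1=0$ gives the factor $e^{5\lambda}$ of Hanin & Nica (2020).

### 3.3 Proof ideas

In the chaotic phase an exponentially small update of the first layers is amplified by the later ones. The perturbation is linear in all but the last few layers.

In the linear part, the Jacobian is a product of about $\lambda M$ random matrices. We find its spectrum by following finitely many Gaussian probe vectors. For $\lambda>0$, a bounded number of singular values carries almost all of its Frobenius norm. A step that changes the output by order one is therefore amplified until the last layers respond nonlinearly. Those layers produce the field (2).

Training selects directions that depend on all the weights, so the estimates must hold uniformly on a ball in parameter space. Given the earlier layers, the neurons of a layer are, up to a small correction, independent Gaussian processes indexed by this ball. We propagate their expected suprema with the exact factor $\sqrt\chi$ per layer. The nonlinear errors grow by the larger factor $\chi$ per layer, so only those created near the output matter.

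## 4 Training dynamics

### 4.1 The limiting dynamics

Define $v_a(t)\in\mathcal H$ by $v_a(0)=0$ and

$$\dot v_a=-\mathcal L_a'(\Phi_a(v_a))\,\nabla\Phi_a(v_a)\tag{6}$$

for gradient flow. For GD, use the Euler scheme of (6) with step $\eta$.

**Theorem 4.1 (Training at proportional depth).** Let $\lambda>0$. Consider gradient flow on a bounded time interval, or any fixed number of GD steps with any $\eta>0$. The following limits hold jointly in law, as processes in $t$:

$$f_t(x_a)\Longrightarrow\Phi_a(v_a(t)),\qquad \frac{\Theta_t(x_a,x_b)}{\bar\Theta}\Longrightarrow\delta_{ab}\,|\nabla\Phi_a(v_a(t))|^2,$$

and, for each fixed $j\ge0$,

$$\frac{\sigma_w^2}{M}\big|\mathbf x_t^{L-1-j}(x_a)-\mathbf x_0^{L-1-j}(x_a)\big|^2\Longrightarrow2q^*\Big[1-P\Big(\frac{|S_a^{1/2}v_a(t)|^2}{2q^*\chi^{j}}\Big)\Big].$$

Each training point thus descends its own landscape. Its features change by order one, and the change decays geometrically with the distance from the output. None of this helps on unseen data, since $v_a\equiv0$ at a test point. The kernel also remains diagonal. In this phase and on this time scale, it does not acquire the class structure that Seleznova & Kutyniok (2022) observed in ReLU networks.

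### 4.2 Changes of the NTK

In the next two theorems, $\mathcal L_a(f)=\frac12(f-y_a)^2$ at every training point.

**Theorem 4.2 (Threshold of the NTK regime).**

1. Let $\lambda=0$. For gradient flow, and for GD with $\eta\in(0,2)$, we have $\sup_{t\ge0}\|\Theta_t/\bar\Theta-I\|\to0$ in probability. With probability tending to one, the loss tends to zero at a geometric rate that does not depend on $M$ or $L$.
2. Let $\lambda>0$. For gradient flow, every training point $x_a$ and every $T>0$,
$$\lim_{\delta\downarrow0}\liminf_{M\to\infty}\ \mathbb P\Big(\sup_{t\le T}\Big|\frac{\Theta_t(x_a,x_a)}{\Theta_0(x_a,x_a)}-1\Big|>\delta\Big)=1 .$$

**Remark 2.** Seleznova & Kutyniok (2022) find an infinite first update of the ReLU kernel for $\sigma_w^2>2$. Their learning rate does not depend on depth, while ours is scaled by the kernel.

Linearizing with the empirical kernel predicts that $x_a$ is fitted in time of order $t_a:=\bar\Theta/\Theta_0(x_a,x_a)$. This prediction can be wrong by an exponential factor.

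**Theorem 4.3 (Exponentially long plateaus).** There are numbers $p_N>0$, with $p_N\to1$ as $N\to\infty$, for which the following holds. For gradient flow on $N$ training points with labels in $[-1,1]$, and for every $c<\kappa$,

$$\liminf_{\lambda\to\infty}\ \liminf_{M\to\infty}\ \mathbb P\Big(\exists a:\ |f_t(x_a)-y_a|>\tfrac12\ \text{ for all }t\le e^{c\lambda}t_a\Big)\ge p_N .$$

For large $\lambda$, one eigenvalue dominates $S_a$. The descent is then nearly one-dimensional and is caught at a local extremum of the field.

### 4.3 The ordered phase

For ReLU networks in the ordered phase, Seleznova & Kutyniok (2022) show that the diagonal of the NTK concentrates, and they conclude from the first update that the kernel may stay constant. It cannot stay constant if training succeeds.

**Theorem 4.4 (The NTK moves in the ordered phase).** Let $\phi$ be ReLU, $\sigma_w^2<2$, $\sigma_b=0$ and $\alpha_0>0$. Let $\Theta_{\mathbf w}$ be the $2\times2$ NTK matrix on two unit inputs $x,\tilde x$. For every $\delta>0$ there is $c>0$ such that, with probability tending to one, every $\mathbf w$ with $|f(x)-f(\tilde x)|\ge\delta$ satisfies

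$$\|\Theta_{\mathbf w}-\Theta_{\mathbf w_0}\|_{\rm op}\ge c\,\|\Theta_{\mathbf w_0}\|_{\rm op}.$$

## 5 Conclusions and future work

In the chaotic phase, the Gaussian landscape takes the place of the constant kernel once depth is proportional to width. It yields closed training equations for every depth-to-width ratio, and it shows that a moving kernel and moving features need not produce generalization.

Several questions remain open. For $\lambda>0$ our limit theorem concerns bounded rescaled times, and we have not proved that (6) always reaches zero loss as $t\to\infty$. The number of inputs is fixed. The edge of chaos needs a different argument, because nonlinear effects there are spread over all layers. So does ReLU with $\sigma_w^2>2$, where gradients explode but nearby inputs do not decorrelate.

## A Proofs

Let $\mathcal F_\ell$ be generated by the initial parameters of layers $1,\dots,\ell$, and write $\mathbb E_\ell=\mathbb E[\,\cdot\mid\mathcal F_\ell]$. Put $\varepsilon_\ell:=\chi^{(\ell-L)/2}$, so that $M/\bar\Theta\le C\varepsilon_0^2$. Constants $C$ never depend on $M$, $L$ or $\ell$. We call a sequence of layers $\ell=\ell(M)\le L$ *late* if $\ell\to\infty$ and $(L-\ell)/M\to0$.

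Split each preactivation as $\mathbf h^\ell_{a,j}(u)=G^\ell_{a,j}(u)+d^\ell_{a,j}(u)$, where

$$G_{a,j}^\ell(u):=\mathbf W^\ell_{j\cdot}\,\mathbf x_a^{\ell-1}(u)+\mathbf b^\ell_j,\qquad d^\ell_{a,j}(u):=\bar\Theta^{-1/2}\big(u^{W,\ell}_{j\cdot}\,\mathbf x_a^{\ell-1}(u)+u_j^{b,\ell}\big).$$

Here $\mathbf W^\ell,\mathbf b^\ell$ are the initial parameters, and $u^{W,\ell},u^{b,\ell}$ are the corresponding blocks of $u$. Given $\mathcal F_{\ell-1}$, the families $(G^\ell_{a,j})_a$ are centered Gaussian processes, i.i.d. in $j$. The functions $d^\ell_{a,j}$ are then deterministic and vanish at $u=0$. Omitting $j$, define

$$Q^\ell_{ab}:=\mathbb E_{\ell-1}[G_a^\ell(0)G_b^\ell(0)],\qquad A^\ell_{ab}:=\varepsilon_\ell^{-2}\,\mathbb E_{\ell-1}[\nabla G^\ell_a(0)\nabla G_b^\ell(0)^\top],\qquad A_a^\ell:=A^\ell_{aa}.$$

### A.1 The spectrum of the Jacobian

Let $\mathbf g_1,\mathbf g_2,\dots$ be standard Gaussian vectors in parameter space, independent of each other and of $\mathbf w_0$. For fixed $k$, put $V^\ell_{ab}:=(\langle\mathbf g_i,A^\ell_{ab}\mathbf g_{i'}\rangle)_{i,i'\le k}$.

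**Lemma A.1 (Forward propagation of probes).** With probability tending to one, $|Q^\ell_{aa}-q^*|\le CM^{-2/5}$ for all $\ell\le L$. The variables $\max_{\ell\le L}|V^\ell_{aa}|$ are tight. For late sequences $\ell,\ell'$ and $a\ne b$,

$$Q^\ell_{ab}\to q^*c^*,\qquad V^\ell_{ab}\to0,\qquad V_{aa}^\ell-V_{aa}^{\ell'}\to0$$

in probability, and $(V^\ell_{aa})_a\Rightarrow(V_a^{(k)})_a$.

*Proof.* **Step 1: a Markov chain.** Let $\tau^\ell_{a,j}\in\mathbb R^k$ have entries $\varepsilon_\ell^{-1}\langle\nabla\mathbf h^\ell_{a,j}(0),\mathbf g_i\rangle$. Condition on the parameters and probe coordinates of the layers below $\ell$. The vectors $(\mathbf h^\ell_{a,j}(0),\tau^\ell_{a,j})_a$ are then i.i.d. centered Gaussian in $j$. Their covariances are

$$\mathbb E\,h_ah_b=Q^\ell_{ab},\qquad \mathbb E\,\tau_ah_b=:m^\ell_{ab},\qquad \mathbb E\,\tau_a\tau_b^\top=V^\ell_{ab}+\nu^\ell_{ab}I,$$

where $\nu^\ell_{ab}=(\langle\mathbf x_a^{\ell-1},\mathbf x_b^{\ell-1}\rangle+1)/(\bar\Theta\varepsilon_\ell^2)=O(\chi^{-\ell})$.

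Write $\phi_a=\phi(h_a)$, and similarly for derivatives. The next state $(Q_{ab},m_{ab},V_{ab})^{\ell+1}$ is the average of $M$ independent copies of

$$\big(\sigma_b^2+\sigma_w^2\phi_a\phi_b,\quad \sigma_w^2\chi^{-1/2}\phi_a'\phi_b\,\tau_a,\quad \sigma_w^2\chi^{-1}\phi_a'\phi_b'\,\tau_a\tau_b^\top\big).$$

The chain starts from $m^1=0$ and $V^1=0$. It does not depend on $L$, so we may run it for $(\lambda+1)M$ steps. Gaussian integration by parts gives the conditional means

$$\begin{aligned}\mathbb E\,m_{ab}^{\ell+1}&=\sigma_w^2\chi^{-1/2}\big(\mathbb E[\phi_a'\phi_b']\,m_{ab}+\mathbb E[\phi_a''\phi_b]\,m_{aa}\big),\\ \mathbb E\,V_{ab}^{\ell+1}&=\sigma_w^2\chi^{-1}\mathbb E[\phi_a'\phi_b']\,(V_{ab}+\nu_{ab}I)+O(|m|^2).\end{aligned}\tag{7}$$

For $a=b$, with $q=Q^\ell_{aa}$, the conditional mean of the next state is exactly

$$\Big(\mathcal V(q),\quad \chi^{-1/2}\mathcal V'(q)\,m,\quad \chi^{-1}\big[\chi(q)(V+\nu I)+2\chi'(q)\,mm^\top\big]\Big).\tag{8}$$

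**Step 2: the contracting variables.** Stop the chain when some $|V_{aa}|$ exceeds a constant $B$, or when a state differs from its conditional mean by more than $M^{-2/5}$. Before that time the summands have bounded subexponential norms. By Bernstein's inequality, the second cause has total probability at most $CMe^{-cM^{1/5}}$.

Until the stopping time, $|\rho|<1$ gives $e_a:=Q_{aa}-q^*=O(M^{-2/5})$. This bound needs only the sampling errors of $Q_{aa}$, so its constant does not depend on $B$.

For $a\neq b$, the mean map of $(Q_{aa},Q_{bb},Q_{ab})$ has the fixed point $(q^*,q^*,q^*c^*)$. Its Jacobian there is triangular with eigenvalues $\rho,\rho,\mathcal R'(c^*)$, so the point is asymptotically stable. The deterministic orbit of $Q^1$ converges to it. Hence $Q^\ell_{ab}\to q^*c^*$ as $\ell,M\to\infty$, and $\sigma_w^2\mathbb E[\phi_a'\phi_b']\to\mathcal R'(c^*)<1$.

By (8), $m_{aa}=O(M^{-2/5})$. After a bounded number of layers, both recursions in (7) contract for $a\neq b$. Therefore $m_{ab}=O(M^{-2/5})$, and $V^\ell_{ab}\to0$ as $\ell,M\to\infty$.

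**Step 3: the diffusion.** We remove the effect of $e$ and $m$ on $V$ by a corrector, as is usual in averaging. The choice of $\bar\Theta$ gives $\nu^\ell_{aa}=\bar\nu^\ell+o(1)\chi^{-\ell}$, where

$$\bar\nu^1=\frac{\alpha_0}{\alpha_0+(\chi-1)^{-1}},\qquad \bar\nu^\ell=\frac{\chi^{1-\ell}}{\alpha_0+(\chi-1)^{-1}}\quad(\ell\ge2),\qquad\sum_\ell\bar\nu^\ell=1 .$$

Put

$$Y_a^\ell:=e^{c_1e_a+c_2e_a^2}\,V^\ell_{aa}+c_3\,m_{aa}m_{aa}^\top+\sum_{p\ge\ell}\bar\nu^pI,\qquad\text{so that } Y_a^1=I .$$

The constants (4) solve

$$c_1\rho+\chi_1=c_1,\qquad c_1\rho_2+c_2\rho^2+\chi_2=c_2,\qquad 2\chi_1+c_3\rho^2/\chi=c_3 .$$

So if $Y^{\ell+1}_a$ is evaluated at the mean state (8), the terms $eV$, $e^2V$ and $mm^\top$ cancel against those of $Y_a^\ell$. The remaining difference is $O(M^{-6/5})+o(1)\chi^{-\ell}$, whose sum over the layers tends to zero.

Now expand $Y^{\ell+1}_a$ to second order in the sampling error $(\xi_e,\xi_m,\xi_V)$. The remainder has mean $O(M^{-3/2})$. The quadratic terms have conditional mean

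$$(c_2+\tfrac12c_1^2)\,\mathbb E[\xi_e^2]\,V_{aa}+c_1\mathbb E[\xi_e\xi_V]+c_3\mathbb E[\xi_m\xi_m^\top]+o(M^{-1})=M^{-1}(\beta Y_a+o(1)).$$

Here and below, $o(1)$ is bounded and tends to zero as $\ell,M\to\infty$. To leading order, the linear term is the centered average of

$$\mathsf B_a(\tau_a\tau_a^\top-V_{aa})+(\mathsf B_a+c_1\mathsf A_a)V_{aa}.$$

By Step 2, the vectors $\tau_1,\dots,\tau_N$ and $(h_a)_a$ are asymptotically independent. The conditional covariance of the increments of $Y_{a,ij}$ and $Y_{b,pr}$ is therefore

$$M^{-1}\big[\kappa\delta_{ab}(Y_{a,ip}Y_{a,jr}+Y_{a,ir}Y_{a,jp})+\Gamma_{ab}Y_{a,ij}Y_{b,pr}+o(1)\big].$$

The centered increments have fourth moments $O(M^{-2})$.

These are the drift and covariance of the process (5), with $\lambda$ as time. Its martingale problem is well posed, and it stays in the positive definite cone. Processes with vanishing jumps, whose drift and quadratic variation converge in this way up to exit from compact sets, converge in law to the diffusion (Ethier & Kurtz, 1986, Theorem 7.4.1). Letting $B\to\infty$ removes the stopping. The lemma follows because the limit is continuous, $|Y_a^\ell-V_{aa}^\ell|\le C$, and $Y^\ell_a-V^\ell_{aa}\to0$ for late $\ell$. ∎

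**Lemma A.2 (Spectrum).** The variables $\max_{\ell\le L}\operatorname{tr}A_a^\ell$ are tight. For late $\ell,\ell'$ and $a\ne b$, we have $\|A_a^\ell-A_a^{\ell'}\|_{\rm HS}\to0$ and $\operatorname{tr}(A_a^\ell A_b^\ell)\to0$ in probability. Moreover:

1. If $\lambda=0$, then $\|A_a^\ell\|_{\rm op}\to0$ and $\operatorname{tr}A^\ell_{ab}\to\delta_{ab}$ in probability, for all $a,b$.
2. If $\lambda>0$, the limits $s_{a,i}$ exist, are positive and summable, and
$$(\operatorname{tr}A_a^\ell,\ \mathrm{eig}_i(A_a^\ell))_{a,i}\Rightarrow(\operatorname{tr}S_a,\ s_{a,i})_{a,i}.$$
For fixed $i,i'$ and $a\ne b$, the corresponding unit eigenvectors satisfy $\langle\mathbf e_{a,i},\mathbf e_{b,i'}\rangle\to0$ and $\langle\mathbf e_{b,i},A^\ell_a\mathbf e_{b,i}\rangle\to0$ in probability. Given $(S_a)_a$, the arrays $V_a$ have the joint law of
$$V_{a,ij}=\sum_ps_{a,p}\,\xi_{a,p,i}\,\xi_{a,p,j},\qquad \xi_{a,p,i}\ \text{i.i.d. }\mathcal N(0,1).\tag{9}$$

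*Proof.* By the Paley–Zygmund inequality, each of the events $\langle\mathbf g_1,A\mathbf g_1\rangle\ge\frac12\operatorname{tr}A$ (for $A\ge0$) and $|\langle\mathbf g_1,A\mathbf g_2\rangle|\ge\frac12\|A\|_{\rm HS}$ has probability at least an absolute constant. Given $\mathbf w_0$, apply the first bound to the layer of maximal trace and the second to $A^\ell_a-A^{\ell'}_a$. Lemma A.1 then gives the first two claims.

Given $\mathbf w_0$, the products $V^\ell_{aa,2p-1,2p}V^\ell_{bb,2p-1,2p}$ are i.i.d. in $p$. They have mean $\operatorname{tr}(A_aA_b)$ and second moment at most $C(\operatorname{tr}A_a\operatorname{tr}A_b)^2$. In the limit arrays these products are identically distributed and square integrable. They are also centered and uncorrelated, because the law of $U_a$ is invariant under changing the sign of one index. Average over $p\le n$, and let $M\to\infty$ and then $n\to\infty$. This gives $\operatorname{tr}(A_aA_b)\to0$.

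To find the eigenvalues we use a representation of the type introduced by Olshanski & Vershik (1996). Pass to a subsequence along which $(\operatorname{tr}A_a,\mathrm{eig}_i(A_a))_{a,i}\Rightarrow(T_a,\tilde s_{a,i})_{a,i}$, jointly with the probe arrays. Put $\gamma_a=T_a-\sum_i\tilde s_{a,i}\ge0$.

Expand the probes in the eigenbasis of $A_a$. The eigenvalues after the $n$-th contribute conditional variance at most $2(\operatorname{tr}A_a)^2/n$ to each entry. Hence, for each $a$, the limit array has the form

$$V_{a,ij}=\sum_p\tilde s_{a,p}\,\xi_{p,i}\,\xi_{p,j}+\gamma_a\delta_{ij}.$$

By the law of large numbers, in the Hilbert–Schmidt norm for the eigenvalues, $k^{-1}\operatorname{tr}V_a^{(k)}\to T_a$ and $k^{-1}\mathrm{eig}_i(V_a^{(k)})\to\tilde s_{a,i}$ almost surely. Thus $\tilde s_{a,i}=s_{a,i}$, and $T_a$ is also a function of $V_a$. This determines the joint limit law, so the whole sequence converges.

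If $\lambda=0$, then $V_a=I$, which gives $T_a=1$ and $s_{a,1}=0$. For $a\ne b$, the variable $V^\ell_{ab,11}$ tends to zero. It has conditional mean $\operatorname{tr}A_{ab}$ and conditional variance at most $2\|A_a\|_{\rm op}\operatorname{tr}A_b\to0$. So $\operatorname{tr}A_{ab}\to0$.

If $\lambda>0$, then $\gamma_a\le(\det V_a^{(k)})^{1/k}$, which tends to zero in probability by (3). So $\gamma_a=0$. Every $V_a^{(k)}$ is invertible, so every $s_{a,i}$ is positive. The eigenvector statements follow from

$$\mathrm{eig}_i(A_a)\langle\mathbf e_{a,i},\mathbf e_{b,i'}\rangle^2\le\langle\mathbf e_{b,i'},A_a\mathbf e_{b,i'}\rangle\le\operatorname{tr}(A_aA_b)/\mathrm{eig}_{i'}(A_b).$$

They make the coordinates $\langle\mathbf e_{a,p},\mathbf g_i\rangle$ asymptotically independent across $a$ as well. This gives (9). ∎

### A.2 Uniform estimates on parameter balls

Fix $R\geq1$. For $\psi\in C^2(\mathbb B_R)$ define the seminorms

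$$[\psi]_2:=\sup\|\nabla^2\psi\|_{\rm op},\qquad [\psi]_1:=\sup|\psi-\psi(0)|+\sup|\nabla\psi|+[\psi]_2 .$$

They satisfy $[\psi]_1\le C(|\nabla\psi(0)|+[\psi]_2)$. For possibly random continuous functions $\psi_1,\dots,\psi_M$ on a compact set, and independent standard Gaussian variables $g_j$, write

$$\mathfrak G[\psi_j]:=\mathbb E\sup\Big|M^{-1/2}\sum_jg_j\psi_j\Big| .$$

Besides the Sudakov–Fernique inequality and the equivalence of moments of Gaussian seminorms, we use two results on suprema.

- **Talagrand's comparison theorem** (Vershynin, 2018, Section 8.6). Suppose the subgaussian norms of the increments of a centered process are at most $K$ times the $L^2$ increments of a centered Gaussian process. Then its expected supremum is at most $CK$ times that of the Gaussian process. The latter is equivalent to the functional $\gamma_2$ of the Gaussian metric.
- **The bound for squares** (Dirksen, 2015, Theorem 5.5, sharpening a result of Mendelson, Pajor and Tomczak-Jaegermann). Let a class of functions contain $0$, and let it have radius $r$ and functional $\gamma_2$ in the subgaussian norm. For $n$ i.i.d. samples $X_j$,
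$$\mathbb E\sup_\psi\Big|\sum_{j\le n}\big(\psi(X_j)^2-\mathbb E\psi^2\big)\Big|\le C(\sqrt n\,r\gamma_2+\gamma_2^2).$$

**Lemma A.3 (Gaussian sums).**

(a) Suppose the $\Psi_j$ vanish at a common point and $|\Psi_j(t)-\Psi_j(t')|\le\sum_{i\le3}\omega_{j,i}|\psi_{j,i}(t)-\psi_{j,i}(t')|$. Then $\mathfrak G[\Psi_j]\le C\sum_i\mathfrak G[\omega_{j,i}\psi_{j,i}]$.

(b) Let $(\psi_j,\omega_j)$ be i.i.d., where $\psi_j$ is a centered Gaussian process and the number $\omega_j\ge0$ may depend on it. Then $\mathfrak G[\omega_j\psi_j]\le C\|\omega_1\|_{L^4}\,\mathbb E\sup|\psi_1|$.

In (c) and (d), let $G_j$ be i.i.d. centered Gaussian elements of $C^2(\mathbb B_R)$.

(c) If $q:=\mathrm{Var}\,G_1(0)=q^*+O(M^{-2/5})$, then every continuous seminorm satisfies
$$\mathbb E\Big\|\sigma_wM^{-1/2}\sum_jg_j\phi'(G_j(0))\,G_j\Big\|\le\sqrt\chi\,(1+CM^{-2/5})\,\mathbb E\|G_1\| .$$

(d) Let $\Sigma=\mathrm{Cov}\,\nabla G_1(0)$, $l_j(u)=\langle\nabla G_j(0),u\rangle$ and $\Xi_j=\phi(G_j(0)+l_j)-\phi(G_j(0))-\phi'(G_j(0))\,l_j$. Then
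$$\mathfrak G[\Xi_j]\le C\Big(\sqrt{\|\Sigma\|_{\rm op}\operatorname{tr}\Sigma}+\operatorname{tr}\Sigma\,\sqrt{\log M/M}\Big).$$

*Proof.* (a) Condition on the functions. Apply Sudakov–Fernique with the comparison process $\sqrt3\sum_{j,i}g_{j,i}\omega_{j,i}\psi_{j,i}$.

(b) Normalize $\|\omega_1\|_{L^4}=1$. Let $I_0=\{j:\omega_j\le1\}$ and $I_p=\{j:2^{p-1}<\omega_j\le2^p\}$. Then $\pi_p:=\mathbb P(1\in I_p)\le2^{4-4p}$. By the contraction principle we may replace $\omega_j$ by $2^p$ in the sum over $I_p$.

Condition on $I_p$ and on the $|g_j|$. The processes $\mathrm{sign}(g_j)\psi_j$, $j\in I_p$, are independent and symmetric. Their law is at most $\pi_p^{-1}$ times the Gaussian law. So the subgaussian norms of their increments are at most $C\sqrt{\log(e/\pi_p)}$ times the Gaussian $L^2$ increments. The comparison theorem gives

$$\mathfrak G[\omega_j\psi_j]\le C\sum_p2^p\sqrt{\pi_p\log(e/\pi_p)}\ \mathbb E\sup|\psi_1|\le C\,\mathbb E\sup|\psi_1| .$$

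(c) Write $G_j=Z_jm+G_j^\perp$, where $Z_j=G_j(0)/\sqrt q$, the function $m$ is deterministic and $G_j^\perp$ is independent of $Z_j$. The sum has the law of $XZm+YG^\perp$, where

$$X^2=\frac{\sigma_w^2}{M}\sum_j\phi'(G_j(0))^2Z_j^2,\qquad Y^2=\frac{\sigma_w^2}{M}\sum_jg_j^2\phi'(G_j(0))^2 .$$

Here $Z$ is standard Gaussian and independent of $X$, and $G^\perp$ is independent of $(X,Y,Z)$.

In $L^2$ we have $Y=\sqrt\chi+O(M^{-2/5})$ and $X=\sqrt{\tilde\chi}+O(M^{-2/5})$, where

$$\tilde\chi=\sigma_w^2\,\mathbb E[\phi'(\sqrt{q^*}Z)^2Z^2]=\chi+2q^*\chi'(q^*)\in(0,\chi].$$

By Jensen's inequality, $\|m\|$ and $\mathbb E\|G^\perp\|$ are at most $C\,\mathbb E\|G_1\|$. Replacing $X$ and $Y$ by their limits therefore costs at most $CM^{-2/5}\mathbb E\|G_1\|$. Finally, $x\mapsto\mathbb E\|xZm+\sqrt\chi\,G^\perp\|$ is even and convex. It does not decrease when $\sqrt{\tilde\chi}$ is replaced by $\sqrt\chi$.

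(d) We have $\Xi_j=l_j\tilde l_j$, where $\tilde l_j=\int_0^1[\phi'(G_j(0)+sl_j)-\phi'(G_j(0))]\,ds$. Both factors vanish at $u=0$, and their increments have subgaussian norm at most $C|\Sigma^{1/2}(u-u')|$. In this metric, $\mathbb B_R$ has radius at most $C\|\Sigma\|_{\rm op}^{1/2}$ and $\gamma_2\le C\sqrt{\operatorname{tr}\Sigma}$.

Apply the bound for squares to the two classes $l_j\pm\mathrm{sign}(g_j)\tilde l_j$ and subtract. For any $n$ indices,

$$\mathbb E\sup\Big|\sum\mathrm{sign}(g_j)\,\Xi_j\Big|\le C\big(\sqrt{n\|\Sigma\|_{\rm op}\operatorname{tr}\Sigma}+\operatorname{tr}\Sigma\big).$$

Use this for the index set $\{j:|g_j|>s\}$ and integrate over $0<s<\max_j|g_j|$. The claim follows from $\int_0^\infty\mathbb P(|g_1|>s)^{1/2}ds<\infty$ and $\mathbb E\max_j|g_j|\le C\sqrt{\log M}$. ∎

Fix an input and omit its index. Put

$$D_\ell:=\mathbb E_{\ell-1}[G^\ell]_1,\qquad H_\ell:=\mathbb E_{\ell-1}[G^\ell]_2,\qquad\text{so that}\quad D_\ell\le C\big(\varepsilon_\ell\sqrt{\operatorname{tr}A^\ell}+H_\ell\big).\tag{10}$$

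The directional derivatives of $\mathbf x^{\ell-1}(u)$ of orders one and two, along unit vectors, have length at most $C\sqrt MD_\ell$. Indeed, after multiplication by $\sigma_w/\sqrt M$, these lengths are the conditional standard deviations of the same derivatives of $G^\ell$. Also $|\mathbf x^{\ell-1}|\le C\sqrt M$. The product rule then gives, for every $y\in\mathbb R^{n_\ell}$,

$$\Big[\sum_jy_jd_j^\ell\Big]_1\le C|y|\,\varepsilon_0(1+D_\ell),\qquad\Big[\sum_jy_jd^\ell_j\Big]_2\le C|y|\,\varepsilon_0D_\ell .\tag{11}$$

**Lemma A.4 (Propagation of the Hessian).** The variables $\max_{\ell\le L}H_\ell/\varepsilon_\ell^{3/2}$ are tight.

*Proof.* Condition on $\mathcal F_{\ell-1}$ and suppose $|Q^\ell-q^*|\le CM^{-2/5}$. Up to a constant function, $G^{\ell+1}$ has the law of $\sigma_wM^{-1/2}\sum_jg_j\phi(\mathbf h_j^\ell)$. For $u\in\mathbb B_R$ and $|v|\le1$,

$$\partial_v^2\phi(\mathbf h_j)=\phi'(G_j(0))\,\partial_v^2G_j+\phi'(G_j(0))\,\partial_v^2d_j+\Psi_j,$$

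$$\Psi_j(u,v)=\big[\phi'(\mathbf h_j(u))-\phi'(\mathbf h_j(0))\big]\partial_v^2\mathbf h_j+\phi''(\mathbf h_j(u))(\partial_v\mathbf h_j)^2 .$$

Lemma A.3(c) handles the first term. Put $\bar D=D_\ell+\varepsilon_0$. By (11), the second term contributes at most $C\bar D^2$.

The third term vanishes at $v=0$. It is a Lipschitz function of $\mathbf h_j(u)-\mathbf h_j(0)$, $\partial_v\mathbf h_j$ and $\partial_v^2\mathbf h_j$, with constant $\omega_j=C(K_j+K_j^2)$, where $K_j=[G_j]_1+C\bar D$. We have $\|\omega_j\|_{L^4}\le C(\bar D+\bar D^2)$. Apply Lemma A.3(a), and split each of the three arguments into its $G$ part and its $d$ part. Lemma A.3(b) bounds the $G$ parts and (11) bounds the $d$ parts. Altogether,

$$\mathbb E_{\ell-1}H_{\ell+1}\le\sqrt\chi\,(1+CM^{-2/5})H_\ell+C(\bar D^2+\bar D^3).\tag{12}$$

Fix $B$. Let $\Omega_\ell\in\mathcal F_{\ell-1}$ be the event that $|Q^p-q^*|\le CM^{-2/5}$, $\operatorname{tr}A^p\le B$ and $H_p\le\varepsilon_p^{3/2}$ for all $p\le\ell$. On $\Omega_\ell$, (10) gives $\bar D\le C_B\varepsilon_\ell$. For large $M$, the numbers $y_\ell=\mathbb E[H_\ell\mathbf 1_{\Omega_{\ell-1}}]$ therefore satisfy

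$$y_1=0,\qquad y_{\ell+1}\le\chi^{3/4}y_\ell+C_B\varepsilon_\ell^2 .$$

Since $\varepsilon_{\ell+1}^2=\chi\varepsilon_\ell^2$, it follows that $y_\ell\le C_B\varepsilon_\ell^2$. By Markov's inequality,

$$\sum_{\ell\le L-K}\mathbb P\big(\Omega_{\ell-1},\ H_\ell>\varepsilon_\ell^{3/2}\big)\le C_B\chi^{-K/4}.$$

With Lemmas A.1 and A.2, this makes $\liminf\mathbb P(\Omega_{L-K})$ arbitrarily close to one, by choosing first $B$ and then $K$ large. On this event, (10) and (12) carry tightness through the remaining $K$ layers one at a time. ∎

From now on, $\mathcal G_\ell\in\mathcal F_{\ell-1}$ is the event that, for all inputs and all $p\le\ell$,

$$|Q^p_{aa}-q^*|\le CM^{-2/5},\qquad\operatorname{tr}A_a^p\le B,\qquad H_p\le B\varepsilon_p^{3/2}.$$

On $\mathcal G_\ell$ we have $D_p\le C\varepsilon_p$ for $p\le\ell$, where constants may now depend on $B$. We have shown that $\liminf\mathbb P(\mathcal G_L)\to1$ as $B\to\infty$.

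Let $\ell_0:=L-\lfloor\min(\log M,L/2)\rfloor$, which is a late sequence. We define a linear operator $\mathcal P$ on functions of $u$ as follows.

- If $\lambda>0$, let $\Pi$ project onto the span of the top $k$ eigenvectors of $A_1^{\ell_0},\dots,A_N^{\ell_0}$. Put $\mathcal P\psi=\psi\circ\Pi$.
- If $\lambda=0$, put $\mathcal P\psi(u)=\psi(0)+\langle\nabla\psi(0),u\rangle$.

In both cases $\mathcal P$ is $\mathcal F_{\ell_0-1}$-measurable. For $\ell\ge\ell_0$, set $\Delta_\ell:=\mathbb E_{\ell-1}\sup_{\mathbb B_R}|(1-\mathcal P)G^\ell|$.

**Lemma A.5 (Negligible directions).** For fixed $j\ge0$, $\Delta_{L-j}\to0$ in probability as $M\to\infty$ and then $k\to\infty$.

*Proof.* Condition on $\mathcal F_{\ell-1}$ and work on $\mathcal G_\ell$. No constant in this proof depends on $k$. For neuron $i$, decompose

$$(1-\mathcal P)\phi(\mathbf h_i)=\phi'(G_i(0))(1-\mathcal P)G_i+(1-\mathcal P)\big[\phi(\mathbf h_i)-\phi(G_i)\big]+\Psi_i+\Xi_i,$$

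where

$$\Psi_i=\phi(G_i)-\phi(\mathcal PG_i)-\phi'(G_i(0))(1-\mathcal P)G_i,\qquad\Xi_i=\phi(\mathcal PG_i)-\mathcal P\phi(G_i).$$

Lemma A.3(c) handles the first term.

For the second term, $\phi(G_i+d_i)-\phi(G_i)$ vanishes at $u=0$. It is Lipschitz in $d_i$ with constant $C$, and in $G_i-G_i(0)$ with constant $C\varepsilon_0$. By Lemma A.3(a) and (11), its Gaussian average is at most $C\varepsilon_0$. Its image under $\mathcal P$ is either its composition with $\Pi$ or $\phi'(G_i(0))\langle\nabla d_i(0),u\rangle$, and both obey the same bound.

For the third term, put $x=\mathcal PG_i-G_i(0)$ and $y=(1-\mathcal P)G_i$. These are Gaussian processes that vanish at $u=0$, and

$$\Psi_i=\phi(G_i(0)+x+y)-\phi(G_i(0)+x)-\phi'(G_i(0))\,y .$$

This is Lipschitz in $x$ with constant $C\sup|y|$, and in $y$ with constant $C\sup|x|+C\sup|y|$. Lemma A.3(a) and (b) give $\mathfrak G[\Psi_i]\le CD_\ell\Delta_\ell$.

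The fourth term is zero if $\lambda>0$, and Lemma A.3(d) bounds it if $\lambda=0$.

Dividing by $\varepsilon_{\ell+1}=\sqrt\chi\,\varepsilon_\ell$, we obtain

$$\frac{\mathbb E_{\ell-1}\Delta_{\ell+1}}{\varepsilon_{\ell+1}}\le(1+CM^{-2/5}+C\varepsilon_\ell)\frac{\Delta_\ell}{\varepsilon_\ell}+C\chi^{-\ell/2}+C\,\mathbf 1_{\lambda=0}\,\varepsilon_\ell\Big(\|A^\ell\|_{\rm op}^{1/2}+\sqrt{\tfrac{\log M}{M}}\Big).$$

The product of the prefactors over $\ell_0\le\ell<L$ is bounded. The expectations of the additive terms on $\mathcal G_\ell$ sum to $o(1)$. For the last of them, this follows from Lemma A.2(1), applied at each fixed value of $L-\ell$, and dominated convergence.

At the starting layer, Taylor's formula gives

$$\Delta_{\ell_0}/\varepsilon_{\ell_0}\le\mathbf 1_{\lambda>0}\,R\Big(\sum_{p>k}\mathrm{eig}_p(A^{\ell_0})\Big)^{1/2}+C\varepsilon_{\ell_0}^{1/2}.$$

By Lemma A.2,

$$\limsup_M\mathbb E[\Delta_{L-j}\mathbf 1_{\mathcal G_L}]\le C\,\mathbf 1_{\lambda>0}\,\mathbb E\min\Big(B,\sum_{p>k}s_{a,p}\Big)^{1/2}.$$

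Let $k\to\infty$ and then $B\to\infty$. ∎

### A.3 The landscape around initialization

**Lemma A.6 (Covariance in the last layers).** Let $u,u'\in\mathbb B_R$ be $\mathcal F_{\ell_0-1}$-measurable, and put $t=\langle u-u',A_a^{\ell_0}(u-u')\rangle$. For fixed $j\ge0$,

$$\mathbb E_{L-j-1}\big[G_a^{L-j}(u)G_b^{L-j}(u')\big]=o_{\mathbb P}(1)+\begin{cases}q^*P(\chi^{-j}t/2q^*),&a=b,\\ q^*c^*,&a\ne b.\end{cases}$$

*Proof.* Work on $\mathcal G_L$, and consider the conditional covariance matrix of $(G^\ell_a(u),G^\ell_b(u'))$ for $\ell\ge\ell_0$. By (11), $d^\ell=O(\varepsilon_0)\to0$. By the law of large numbers, the matrix at layer $\ell+1$ is the image of the matrix at layer $\ell$ under the continuous mean map, up to $o_{\mathbb P}(1)$.

At layer $L-K$, the matrix is within $CD_{L-K}\le C\chi^{-K/2}$ of its value at $u=u'=0$. The fixed points $q^*$ and $(q^*,q^*,q^*c^*)$ are stable, and $K$ can be arbitrarily large. So at every fixed distance from the output, both variances tend to $q^*$, and for $a\ne b$ the covariance tends to $q^*c^*$.

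Now let $a=b$ and fix $K>j$. Use the bound on $H_{L-K}$, and the fact that $\|A_a^{L-K}-A_a^{\ell_0}\|_{\rm HS}\to0$. The conditional variance of $G_a^{L-K}(u)-G_a^{L-K}(u')$ is then

$$\chi^{-K}\big(t+O(\chi^{-K/4})\big)+o_{\mathbb P}(1).$$

The map $\mathcal R^{\circ n}$ is $\chi^n$-Lipschitz on $[-1,1]$. The correlation at layer $L-j$ is therefore

$$\mathcal R^{\circ(K-j)}\big(1-\chi^{-K}t/2q^*\big)+O(\chi^{-K/4})+o_{\mathbb P}(1).$$

Let $K\to\infty$ and use (1). ∎

**Lemma A.7 (Regularity of the limit).** For $\lambda>0$, $\Phi_a$ has a version that is $C^2$ on $\mathcal H$, with derivatives up to order two bounded on bounded sets.

*Proof.* Condition on $S=S_a$. All moments of $\mathcal W$ are finite, so $z\mapsto F_a(z)$ is a smooth map into $L^2$ with bounded derivatives of each order. Hence $\Phi_a$ has a smooth version on each coordinate subspace $\mathbb R^k$.

For $p\le3$, $|v|\le R$ and $|w|\le1$, the process $\partial_w^p\Phi_a(v)$ has $L^2$ increments at most

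$$C_S\big(|S^{1/2}(v-v')|+|S^{1/2}(w-w')|\big).$$

Since $\operatorname{tr}S<\infty$, Sudakov–Fernique bounds its expected supremum uniformly in $k$. So the derivatives up to order three are almost surely bounded on bounded sets of finitely supported sequences. Now extend by uniform continuity. ∎

**Proof of Theorem 3.1.** We have $f_a=G_a^L+d_a^L$, and $f_a(0)$ has bounded variance. Lemma A.4, (10) and (11) give tightness in $C^2(\mathbb B_R)$.

By Lemma A.5 and (11), $(1-\mathcal P)f_a$ is uniformly small on $\mathbb B_{R+1}$. If $|\psi|\le\delta\le1$ and $\|\nabla^2\psi\|_{\rm op}\le K$ on $\mathbb B_{R+1}$, Taylor's formula gives $|\nabla\psi|\le(2+K)\sqrt\delta$ on $\mathbb B_R$. This proves the claims on $f_a-f_a\circ\Pi$ and on $\nabla f_a-\nabla f_a(0)$.

Let $\lambda=0$. Given $\mathcal F_{L-1}$, the product $\langle\nabla G^L_a(0),\nabla G^L_b(0)\rangle$ has mean $\operatorname{tr}A^L_{ab}$ and variance at most $2\|A_a^L\|_{\rm op}\operatorname{tr}A_b^L$. Lemma A.2(1) completes part 2.

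Let $\lambda>0$. By Lemma A.2(2), the Gram matrix of the $Nk$ eigenvectors that define $\Pi$ tends to $I$. Let the columns of $E$ be their Gram–Schmidt orthonormalization, which is defined with probability tending to one. The same lemma gives

$$\langle Ev,A_a^{\ell_0}Ev\rangle=\sum_{i\le k}\mathrm{eig}_i(A_a^{\ell_0})\,v_{a,i}^2+o_{\mathbb P}(1).$$

Given $\mathcal F_{L-1}$, the family $(G_a^L(Ev))_{a,v}$ is centered Gaussian, with the covariance in Lemma A.6. So its finite-dimensional distributions converge to those of $(\Phi_a(v_a))$, jointly with the eigenvalues. Tightness in $C^2$ and the Arzelà–Ascoli theorem give convergence in $C^1$. ∎

**Proof of Theorem 3.2.** For $\lambda=0$ this is part of Theorem 3.1. For $\lambda>0$, that theorem shows that the limit is diagonal, with entries

$$|\nabla\Phi_a(0)|^2=\sum_ps_{a,p}\,(\partial_pF_a(0))^2 .$$

By (2), the variables $\partial_pF_a(0)$ are i.i.d. standard Gaussian. By (9), the entries have the joint law of $(V_{a,11})_a$. Now use (5), and (3) with $k=1$. ∎

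### A.4 Training dynamics

**Proof of Theorem 4.1.** A gradient flow of a nonnegative loss satisfies

$$|u(t)|^2\le t\int_0^t|\dot u|^2\,ds\le t\,\mathcal L(u(0)).\tag{13}$$

With Lemma A.7, this shows that (6) has a unique global solution.

Let $u^k(t)$ be the trajectory obtained by replacing each $f_a$ with $f_a\circ\Pi$. Both $u$ and $u^k$ stay in a ball whose radius is tight, uniformly in $k$. For the flow this follows from (13). For GD it follows by induction on the number of steps, since the gradients are tight on each ball. We now take three limits.

1. On this ball the vector field of $u$ has a tight Lipschitz constant. By Theorem 3.1, its uniform distance from the vector field of $u^k$ tends to zero in probability as $M\to\infty$ and then $k\to\infty$. By Grönwall's inequality, or its discrete form, the same holds for the differences of the trajectories, the outputs and the gradients.
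2. For fixed $k$, $E^\top u^k$ is the trajectory for the functions $f_a\circ E$. These converge in $C^1$ on bounded sets, and the limiting vector field is locally Lipschitz. By continuous mapping, the trajectory, outputs and gradients converge in law to those of (6) with $\Phi_a$ restricted to $\mathbb R^k$.
3. As $k\to\infty$, the restricted vector fields have uniformly bounded Lipschitz constants on balls. They converge to the field of (6) uniformly on its trajectory, which is compact. Grönwall's inequality applies again.

The usual approximation theorem for weak convergence gives the limits of the outputs and the kernel. The limiting kernel is diagonal because different $\Phi_a$ depend on different variables.

For the features, note that $\sigma_wM^{-1/2}|\mathbf x^{\ell-1}(u)-\mathbf x^{\ell-1}(u')|$ is the conditional standard deviation of $G^\ell(u)-G^\ell(u')$. It is at most $CD_\ell|u-u'|$, and at most $C\Delta_\ell$ if $u'=\Pi u$. Take $\ell=L-j$. The first bound makes the convergence in Lemma A.6 uniform on bounded subsets of the range of $E$. The second bound and Lemma A.5 remove the projection. Evaluating along the trajectory finishes the proof. ∎

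**Proof of Theorem 4.2.** *Part 1.* Let $r(t)$ be the vector of training residuals. By Theorem 3.1(2), as long as the path stays in $\mathbb B_R$,

$$\dot r=-r+O(\delta|r|)\qquad\text{or}\qquad r(t+1)=(1-\eta)r(t)+O(\delta|r(t)|),$$

where $\delta\to0$ in probability for each fixed $R$. The residual therefore decays geometrically while the path is in the ball. The length of the path, including the next GD step, is at most $C_\eta|r(0)|$, where $C_\eta$ does not depend on $R$. Since $r(0)$ is tight, we can choose $R$ so that, with probability close to one, the path never leaves $\mathbb B_R$. Theorem 3.1(2) then holds along the whole trajectory.

*Part 2.* By Theorem 4.1, it suffices to show that the limiting kernel is almost surely nonconstant on $[0,T]$. Its derivative at $t=0$ is

$$-2(\Phi_a(0)-y_a)\,\big\langle\nabla\Phi_a(0),\nabla^2\Phi_a(0)\nabla\Phi_a(0)\big\rangle .$$

Almost surely $\Phi_a(0)\ne y_a$. Given $S_a$, the gradient $\nabla\Phi_a(0)$ is almost surely nonzero, and it is independent of the Hessian because the covariance (2) is even. The second derivative of $F_a$ along a fixed unit vector is Gaussian with variance $3\,\mathbb E\mathcal W^2/q^*>0$. So the derivative of the kernel is almost surely nonzero. ∎

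**Proof of Theorem 4.3.** By Theorem 4.1 and the portmanteau theorem, it suffices to treat the flow (6), with $t_a=|\nabla\Phi_a(0)|^{-2}$. In this proof, limits and $O_{\mathbb P}$ refer to $\lambda\to\infty$. We omit $a$ where possible and put $T=\operatorname{tr}S$.

**Step 1: the spectral gap.** Let $X_i\ge0$ be identically distributed, and let the weights $w_i\ge0$ sum to one. Markov's inequality gives

$$\mathbb P\Big(\sum w_iX_i\le\delta\Big)\le\mathbb P\Big(\sum w_i\mathbf 1_{X_i\le2\delta}\ge\tfrac12\Big)\le2\,\mathbb P(X_1\le2\delta).$$

Applied to $|\nabla\Phi(0)|^2$, this gives $t_a=O_{\mathbb P}(1/T)$. By (9) and the Cauchy–Binet formula,

$$\det V^{(2)}=\sum_{p<r}s_ps_r(\xi_{p,1}\xi_{r,2}-\xi_{r,1}\xi_{p,2})^2 .$$

The same inequality gives $\sum_{p<r}s_ps_r=O_{\mathbb P}(\det V^{(2)})$. Also $V_{11}V_{22}=O_{\mathbb P}(T^2)$ and $T(T-s_1)\le2\sum_{p<r}s_ps_r$. By (3), which applies to each diagonal entry by symmetry,

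$$\frac{T-s_1}{T}=O_{\mathbb P}\Big(\frac{\det V^{(2)}}{V_{11}V_{22}}\Big),\qquad\frac{\det V^{(2)}}{V_{11}V_{22}}=e^{-\kappa\lambda+O_{\mathbb P}(\sqrt\lambda)}.$$

**Step 2: the transverse directions.** Choose $c'\in(c,\kappa)$ and put $\varrho^2=e^{c'\lambda}/T$. By Step 1, $\varrho^2(T-s_1)\to0$ in probability. Each $v_a$ is itself a gradient flow. So by (13), with probability tending to one, $|v(t)|\le\varrho$ for all $t\le e^{c\lambda}t_a$.

Write $S^{1/2}v=z\mathbf e_1+w$ with $w\perp\mathbf e_1$. Then $w$ stays in the ellipsoid $\mathcal K=\{S^{1/2}v:v\perp\mathbf e_1,\ |v|\le\varrho\}$. The process $F(z\mathbf e_1+w)-F(z\mathbf e_1)$ vanishes at $w=0$. Its $L^2$ increments are at most $|w-w'|+C|w||z-z'|$. Given $S$, Sudakov–Fernique yields

$$\mathbb E\sup_{|z|\le1,\,w\in\mathcal K}|F(z\mathbf e_1+w)-F(z\mathbf e_1)|\le C\varrho\sqrt{T-s_1}.$$

So the supremum is below $\frac14$ with probability tending to one.

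**Step 3: the trap.** Let $\mathcal E_a$ be the event that

$$\min_{|z|\le1}|F_a(z\mathbf e_1)-y_a|>1\qquad\text{and}\qquad\min_\pm|F_a(\pm\mathbf e_1)-y_a|>|F_a(0)-y_a|+1 .$$

The absolute residual does not increase along (6). On $\mathcal E_a$ and the events of Step 2, the coordinate $z$ therefore cannot reach $\pm1$ before time $e^{c\lambda}t_a$. The absolute residual stays above $\frac34$ during that time.

It remains to bound $\mathbb P(\bigcup_a\mathcal E_a)$, which does not depend on $\lambda$. By (2), $F_a(z\mathbf e_1)=\sqrt{q^*c^*}\,Z+\tilde F_a(z)$. Here $Z$ is standard Gaussian, and the $\tilde F_a$ are i.i.d., independent of $Z$, with covariance

$$q^*\,\mathbb E\big[e^{-\mathcal W(z-z')^2/2q^*};\ \mathcal W>0\big].$$

This covariance has a positive spectral density. So every nonzero signed measure on $[-1,1]$ integrates $\tilde F_a$ to a variable of positive variance, and $\tilde F_a$ has full support in $C[-1,1]$.

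The event $\mathcal E_a$ corresponds to a nonempty open set of paths. Its probability given $Z$ is therefore positive and lower semicontinuous in $y_a$. Hence its infimum $p(Z)$ over $|y_a|\le1$ is positive. Take $p_N=1-\mathbb E(1-p(Z))^N$. ∎

**Proof of Theorem 4.4.** Write $\boldsymbol\delta^\ell=\partial f(x)/\partial\mathbf h^\ell$, and mark the quantities for $\tilde x$ with a tilde. Only neurons that are active on $x$ or on $\tilde x$ contribute to $f(x)-f(\tilde x)$. So for every $\mathbf w$,

$$|f(x)-f(\tilde x)|^2\le\big(|\boldsymbol\delta^{L-1}|^2+|\tilde{\boldsymbol\delta}^{L-1}|^2\big)\,|\mathbf x^{L-1}-\tilde{\mathbf x}^{L-1}|^2\le\operatorname{tr}\Theta_{\mathbf w}\cdot\langle e,\Theta_{\mathbf w}e\rangle,\tag{14}$$

where $e=(1,-1)$.

Put $\chi=\sigma_w^2/2<1$. We use three facts at initialization from Seleznova & Kutyniok (2022, Theorems 3.1 and 3.2 and their proofs). First, $\Theta(x,x)\to(1-\chi)^{-1}$ in probability. Second, the expected contribution of the weights to $\Theta(x,x)$ tends to zero. Third, $\mathbb E|\boldsymbol\delta^\ell|^2\le\chi^{L-\ell}$.

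We claim that $\langle e,\Theta_{\mathbf w_0}e\rangle\to0$ in probability. Given this, and with $r=\|\Theta_{\mathbf w}-\Theta_{\mathbf w_0}\|_{\rm op}$, inequality (14) yields

$$\delta^2\le\Big(\frac2{1-\chi}+2r+o_{\mathbb P}(1)\Big)\big(2r+o_{\mathbb P}(1)\big),$$

which proves the theorem. By the three facts, the claim reduces to $|\boldsymbol\delta^\ell-\tilde{\boldsymbol\delta}^\ell|\to0$ for each fixed value of $L-\ell$.

All activation vectors are nonzero with probability at least $1-2L2^{-M}$. The iterates of the ReLU correlation map tend to $1$ uniformly on $[0,1]$. Apply the law of large numbers to the last $K$ layers and let $K\to\infty$. This shows that the angle between $\mathbf x^{\ell-1}$ and $\tilde{\mathbf x}^{\ell-1}$ tends to zero. So the gate matrices $\Lambda=\mathrm{diag}\,\phi'(\mathbf h^\ell)$ and $\tilde\Lambda$ differ in $o_{\mathbb P}(M)$ entries.

We now induct downwards from $\boldsymbol\delta^L=\tilde{\boldsymbol\delta}^L=1$. With $y=(\mathbf W^{\ell+1})^\top\boldsymbol\delta^{\ell+1}$,

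$$\boldsymbol\delta^\ell-\tilde{\boldsymbol\delta}^\ell=\tilde\Lambda(\mathbf W^{\ell+1})^\top(\boldsymbol\delta^{\ell+1}-\tilde{\boldsymbol\delta}^{\ell+1})+(\Lambda-\tilde\Lambda)y .$$

The first term tends to zero because $\|\mathbf W^{\ell+1}\|_{\rm op}$ is tight.

For the second term, homogeneity shows that the component of $y$ along $\mathbf x^\ell$ has length $|f(x)|/|\mathbf x^\ell|=O_{\mathbb P}(M^{-1/2})$. The vector $\boldsymbol\delta^{\ell+1}$ depends on $\mathbf W^{\ell+1}$ only through $\mathbf W^{\ell+1}\mathbf x^\ell$. So the orthogonal component of $y$ is conditionally centered Gaussian, with covariance at most $\sigma_w^2|\boldsymbol\delta^{\ell+1}|^2I/M$. The sum of the fourth powers of its entries is thus $O_{\mathbb P}(1/M)$. By the Cauchy–Schwarz inequality, its restriction to any $o_{\mathbb P}(M)$ coordinates tends to zero. This completes the induction. ∎
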